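\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,array}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\braket}[2]{\langle #1|#2\rangle}
\newcommand{\proj}[1]{|#1\rangle\!\langle #1|}
\newcommand{\F}{\mathbb{F}_2}
\newcommand{\sall}{\mathcal{S}_{\mathrm{all}}}
\newcommand{\NSPS}{\mathrm{NSPS}}
\newcommand{\NP}{\mathsf{NP}}
\newcommand{\cP}{\mathsf{P}}

\begin{document}

\title{A Short Proof of the Complexity Classification of\\ Nearest Stabilizer Product State Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Fix a set $S$ of single-qubit stabilizer states. The nearest stabilizer product state problem asks for the largest fidelity between an input stabilizer state and a tensor product of members of $S$. Grier, Pashayan and Schaeffer showed that there are nine such problems up to Clifford symmetry, of which two are in $\cP$ and seven are $\NP$-complete. We give a short, self-contained proof in which one reduction from vertex cover handles all seven hard problems. The analysis bounds a fidelity by the number of solutions of a linear system whose free variables form an independent set. It makes no case distinction on measurement bases and applies to arbitrary product states, so it also shows that the geometric measure of entanglement of graph states is $\NP$-hard to compute.
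\end{abstract}

\section{Introduction}

The fidelity between two stabilizer states can be computed in polynomial time \cite{Got,AG}. Maximizing this fidelity when one of the states ranges over a family of stabilizer product states is usually much harder. Grier, Pashayan and Schaeffer \cite{GPS} determined exactly when it is $\NP$-hard, and related the problem to circuit simulation, entanglement measures and rank minimization. This note gives a simpler proof of their classification.

\subsection{Problem Statement and Summary of Results}

Let $\sall=\{(I\pm X)/2,\ (I\pm Y)/2,\ (I\pm Z)/2\}$. An $n$-qubit stabilizer state is always specified by $n$ generators of its stabilizer group.

\begin{definition}[Nearest Stabilizer Product State \cite{GPS}]
Fix a non-empty set $S\subseteq\sall$. For an $n$-qubit stabilizer state $\ket\psi$ and $k\in[n]$, put
\[
m(\psi,\Pi_{S,k}):=\max_{\pi\in\Pi_{S,k}}\|\pi\ket\psi\|_2^2,
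\qquad\text{where}\quad \Pi_{S,k}:=S^{\otimes k}\otimes I^{\otimes n-k}.
\]
The problem $\NSPS(S)$ takes $\ket\psi$, $k$ and $p\in\mathbb N$ as input, and asks whether $m(\psi,\Pi_{S,k})\ge 2^{-p+1}$ (\textsc{Yes}) or $m(\psi,\Pi_{S,k})\le 2^{-p}$ (\textsc{No}).
\end{definition}

Count the eigenprojectors of each of $X$, $Y$ and $Z$ that lie in $S$, and sort the three counts as $a\ge b\ge c$. We call $abc$ the \emph{type} of $S$.

\begin{theorem}[Grier, Pashayan and Schaeffer \cite{GPS}]\label{thm:main}
Under conjugation by single-qubit Cliffords, the non-empty subsets $S\subseteq\sall$ form nine orbits, one for each type. The problem $\NSPS(S)$ is in $\cP$ for types $100$ and $200$. It is $\NP$-complete for the other seven types, even when $k=n$.
\end{theorem}

The orbits are found in Lemma~\ref{lem:orbits}, and Table~\ref{tbl:results} locates the rest of the proof. We use no result of \cite{GPS}. Apart from textbook facts about Pauli and Clifford operators, we rely only on the $\NP$-completeness of vertex cover.

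\begin{table}[ht]
\centering
\caption{The two parts of the complexity classification.}\label{tbl:results}
\smallskip
\setlength{\extrarowheight}{3pt}
\begin{tabular}{|l|c|l|c|}
\hline
\textbf{Type of $S$} & \textbf{Complexity} & \textbf{Method} & \textbf{Reference}\\ \hline
$100,200$ & $\cP$ & Gaussian elimination & Section~\ref{sec:easy}\\ \hline
$110,111,210,211,220,221,222$ & $\NP$-complete & from \textsc{Vertex-Cover} & Theorem~\ref{thm:hard}\\ \hline
\end{tabular}
\end{table}

All of the hardness comes from one identity. Let $G=(V,E)$ be a graph with vertex cover number $\tau(G)$, and let $H(G)$ be obtained by subdividing each edge twice. Lemma~\ref{lem:key} shows that the graph state of $H(G)$ satisfies
\begin{equation}\label{eq:identity}
\max_{\ket\phi}\,|\braket{\phi}{H(G)}|^2=2^{-\tau(G)-|E|},
\end{equation}
where $\ket\phi$ ranges over \emph{all} product states, and that some product of $\ket0$'s and $\ket+$'s attains the maximum. Once $S$ offers these two states, its other members are irrelevant.

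\subsection{Motivation and Relation to Other Work}

\emph{The original proof:}
Ref.~\cite{GPS} uses two reductions. Five of the hard types are treated by encoding $\textsc{Max-E3-Lin}_2$ in padded cat states \cite[Theorem 5]{GPS}. For types $220$ and $222$, the fidelity is first rewritten as a maximum of nullities of binary matrices. These nullities are then bounded by sorting edges according to how their qubits are measured and performing block eliminations; type $222$ also needs a spanning forest argument \cite[Section 4.3]{GPS}.

The choice of the state $\ket{H(G)}$ is taken from that second reduction, and \eqref{eq:identity} with the maximum restricted to type $220$ or $222$ is \cite[Equation (3)]{GPS}. The contribution here is a direct proof of the upper bound, which replaces the nullity analysis, together with the observation that the same instances make the first reduction unnecessary. The graph-theoretic fact behind the construction, $\tau(H(G))=\tau(G)+|E|$, goes back to Poljak \cite{Pol}.

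\emph{The geometric measure of entanglement:}
This measure is $E_g(\ket\psi)=-\log_2\max_{\ket\phi}|\braket\phi\psi|^2$, with the maximum over all product states \cite{WG}. The entanglement of a graph state is at most the vertex cover number of its graph \cite{HEB,MMV}, and the easy half of Lemma~\ref{lem:key} is this known argument. Refs.~\cite{MMV,HM} evaluate $E_g$ when that bound equals the entanglement across a bipartition. A bipartition of $\ket{H(G)}$ carries at most $|E|+|V|/2$ ebits, so this method cannot give \eqref{eq:identity} when $\tau(G)>|V|/2$. Equation~\eqref{eq:identity} says that $E_g(\ket{H(G)})=\tau(G)+|E|$, whereas Ref.~\cite{GPS} obtains only the inequality $\le$. In particular, it is $\NP$-hard to compute $E_g$ for graph states with additive error less than $1/2$.

\emph{Bell-diagonal states:}
Our upper bound uses the polytope of probability distributions on the four Bell states in which no weight exceeds $1/2$. This is the octahedron of separable Bell-diagonal states of R.~and M.~Horodecki \cite{HH}. The little that we need about it is proved below.

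\section{Technical Background}

\emph{Graphs:}
All graphs $G=(V,E)$ are simple. A set of vertices is a \emph{vertex cover} if it meets every edge, and is \emph{independent} if it contains no edge. We write $\tau(G)$ for the least size of a vertex cover. The complement of an independent set is a vertex cover, so an independent set has at most $|V|-\tau(G)$ vertices. The problem \textsc{Vertex-Cover}, which takes $(G,t)$ and asks whether $\tau(G)\le t$, is $\NP$-complete \cite{Karp}.

\emph{Graph States:}
The graph state of $G$ is $\ket G:=\prod_{(u,v)\in E}\mathrm{CZ}_{uv}\ket+^{\otimes|V|}$. It is the stabilizer state with generators $X_v\prod_{u\sim v}Z_u$ for $v\in V$.

\emph{Bell States:}
For $i,j\in\F$, let
\[
\ket{B_{ij}}:=(Z^i\otimes Z^j)\,\mathrm{CZ}\,\ket+\ket+=(Z^i\otimes Z^j)\,\frac{\ket0\ket++\ket1\ket-}{\sqrt2}.
\]
These are the images under $\mathrm{CZ}$ of the four states $\ket\pm\ket\pm$, so they form an orthonormal basis. In each of them the first qubit is maximally mixed, so projecting that qubit onto any pure state succeeds with probability $1/2$. Hence, for any two-qubit product state $\ket\phi$, the weights $w(i,j):=|\braket{\phi}{B_{ij}}|^2$ satisfy
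\begin{equation}\label{eq:weights}
\sum_{i,j}w(i,j)=1
\qquad\text{and}\qquad
0\le w(i,j)\le\tfrac12 .
\end{equation}

\section{Classification}

\begin{lemma}\label{lem:orbits}
Two subsets of $\sall$ are conjugate by a single-qubit Clifford if and only if they have the same type. Hence the non-empty subsets form nine orbits.
\end{lemma}

\begin{proof}
Identify $\sall$ with the Bloch vectors $\pm e_1,\pm e_2,\pm e_3$. The single-qubit Cliffords act on them as the $24$ signed permutation matrices of determinant $1$, and therefore preserve type.

Conversely, if $S$ and $S'$ have the same type, then permuting and negating axes gives a signed permutation matrix $M$ with $MS=S'$. There is also a signed permutation matrix $R$ of determinant $-1$ with $RS=S$. Indeed, if some axis contains zero or two points of $S$, let $R$ negate that axis. Otherwise $S$ has one point on each axis, and we let $R$ swap two of these points and fix the third. Both $M$ and $MR$ send $S$ to $S'$, and one of them has determinant $1$.

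Finally, there are nine triples $2\ge a\ge b\ge c\ge0$ other than $000$.
\end{proof}

\section{Complexity Results}

Section~\ref{sec:easy} proves membership in $\NP$ and treats the sets that lie in a single Pauli basis ($b=0$). Section~\ref{sec:hard} treats all other sets ($b\ge1$).

\subsection{Easy cases: a single basis}\label{sec:easy}

We include the following standard stabilizer calculation for completeness.

\begin{lemma}\label{lem:measure}
Let $\ket\psi$ be a stabilizer state, and measure $P_j\in\{X_j,Y_j,Z_j\}$ on each qubit $j\in[k]$. The outcome $y\in\F^k$ is uniformly distributed on the solution set of a linear system, and this system can be found in polynomial time.
\end{lemma}

\begin{proof}
For $z\in\F^k$, write $P^z=\prod_jP_j^{z_j}$. The vectors $z$ for which $P^z$ commutes with every stabilizer generator form a subspace $L$. If $z\notin L$, then $\bra\psi P^z\ket\psi=0$. If $z\in L$, then $(-1)^{s(z)}P^z$ lies in the stabilizer group for a unique $s(z)\in\F$, and $s$ is linear because $P^zP^{z'}=P^{z+z'}$. The probability of $y$ is therefore
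\[
\bra\psi\prod_{j=1}^k\frac{I+(-1)^{y_j}P_j}{2}\ket\psi
=2^{-k}\sum_{z\in L}(-1)^{y\cdot z+s(z)} .
\]
This equals $2^{-k}|L|$ if $y\cdot z=s(z)$ for every $z$ in a basis of $L$, and equals $0$ otherwise. Gaussian elimination finds such a basis. It also expresses each corresponding $P^z$ as a product of generators up to sign, and multiplying out gives $s(z)$.
\end{proof}

For every $S$ and every $\pi\in\Pi_{S,k}$, the number $\|\pi\ket\psi\|_2^2$ is thus zero or a power of $1/2$, and is computable in polynomial time. It follows that every input is a \textsc{Yes} or a \textsc{No} instance, and that $\NSPS(S)\in\NP$, with $\pi$ as the witness.

For type $100$ there is only one $\pi$ to evaluate. For type $200$ the members of $\Pi_{S,k}$ are the outcomes of a single measurement, so any solution of the linear system in Lemma~\ref{lem:measure} is optimal. Both problems are in $\cP$.

\subsection{Hardness with two or more bases}\label{sec:hard}

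\begin{theorem}\label{thm:hard}
If $S\subseteq\sall$ contains eigenprojectors of at least two of $X$, $Y$ and $Z$, then $\NSPS(S)$ is $\NP$-complete, even when $k=n$.
\end{theorem}

\subsubsection{The subdivided graph state}

Let $G=(V,E)$ be a graph, and order the two ends of each edge arbitrarily. As in \cite{GPS}, form $H(G)$ by replacing each edge $e=(u,v)$ with a path $u,p_e,q_e,v$ through two new vertices. When the qubits of $V$ are in a computational basis state $\ket x$, the gates on $(u,p_e)$ and $(q_e,v)$ act as $Z^{x_u}\otimes Z^{x_v}$ on the pair $(p_e,q_e)$. Therefore
\begin{equation}\label{eq:expansion}
\ket{H(G)}=2^{-|V|/2}\sum_{x\in\F^V}\ket x\otimes\bigotimes_{e=(u,v)\in E}\ket{B_{x_ux_v}}_{p_eq_e}.
\end{equation}

\begin{lemma}\label{lem:key}
Every product state $\ket\phi$ satisfies $|\braket\phi{H(G)}|^2\le2^{-\tau(G)-|E|}$. Equality holds for some $\ket\phi$ whose factors all lie in $\{\ket0,\ket+\}$.
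\end{lemma}

\begin{proof}
\emph{The upper bound.}
Write $\ket\phi=\ket{\phi_V}\otimes\bigotimes_e\ket{\phi_e}$, where $\ket{\phi_e}$ is a product state of $p_e$ and $q_e$, and set $w_e(i,j):=|\braket{\phi_e}{B_{ij}}|^2$. Since $\sum_x|\braket{\phi_V}{x}|^2=1$, Equation~\eqref{eq:expansion} and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:cs}
|\braket\phi{H(G)}|^2\le2^{-|V|}\sum_{x\in\F^V}\ \prod_{e=(u,v)\in E}w_e(x_u,x_v).
\end{equation}
For a fixed edge $e$, the right-hand side is a linear function of the four weights $w_e(i,j)$. Subject to \eqref{eq:weights}, a linear function is maximized by putting weight $1/2$ on each of its two largest coefficients. Make this replacement for one edge after another. The right-hand side never decreases, and in the end each $w_e$ equals $1/2$ on a two-element set $\ell_e\subseteq\F^2$ and vanishes elsewhere. Hence
\begin{equation}\label{eq:count}
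|\braket\phi{H(G)}|^2\le2^{-|V|-|E|}\,|A|,
\qquad
A:=\{x\in\F^V:(x_u,x_v)\in\ell_e\text{ for all }e=(u,v)\in E\}.
\end{equation}

Any two points of $\F^2$ form an affine line, so $A$ is the solution set of a linear system. If $A$ is empty, we are done. Otherwise, Gaussian elimination gives a set $F\subseteq V$ of free variables: each assignment to $F$ extends to exactly one element of $A$. No edge $e=(u,v)$ has both ends in $F$, because $(x_u,x_v)$ would then take four values on $A$, while $|\ell_e|=2$. So $F$ is independent, and $|A|=2^{|F|}\le2^{|V|-\tau(G)}$. Substituting into \eqref{eq:count} proves the bound.

\emph{Equality.}
Start with a minimum vertex cover $C$ of $G$. For each edge $e=(u,v)$, add $q_e$ if $u\in C$, and add $p_e$ otherwise. The result is a vertex cover $K$ of $H(G)$ of size $\tau(G)+|E|$. Let $\ket\phi$ be $\ket0$ on $K$ and $\ket+$ elsewhere. Each $\mathrm{CZ}$ gate in the definition of $\ket{H(G)}$ touches a qubit of $K$, and so fixes $\ket\phi$. Thus $\braket\phi{H(G)}=\braket{\phi}{{+}\cdots{+}}=2^{-|K|/2}$.
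\end{proof}

\subsubsection{The reduction}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
Membership in $\NP$ was shown in Section~\ref{sec:easy}. The set $S$ has a subset of type $110$, so Lemma~\ref{lem:orbits} gives a single-qubit Clifford $U$ such that $S$ contains both $U\proj0U^\dagger$ and $U\proj+U^\dagger$. Given an instance $(G,t)$ of \textsc{Vertex-Cover}, construct in polynomial time
\[
k=n=|V|+2|E|,\qquad \ket\psi=U^{\otimes n}\ket{H(G)},\qquad p=t+|E|+1 .
\]
The unitary $U^{\otimes n}$ permutes the product states, and it takes every product of $\ket0$'s and $\ket+$'s to a state whose projector lies in $\Pi_{S,n}$. By Lemma~\ref{lem:key}, $m(\psi,\Pi_{S,n})=2^{-\tau(G)-|E|}$. This is at least $2^{-p+1}$ if $\tau(G)\le t$, and at most $2^{-p}$ otherwise.
\end{proof}

This completes the proof of Theorem~\ref{thm:main}.

The polynomial-time equivalence of the decision, optimization and search variants \cite[Appendix A]{GPS} is a consequence. For types $100$ and $200$, Section~\ref{sec:easy} solves all three. For the other types, an oracle for $\NSPS(S)$ answers every $\NP$ question, including whether a partial choice of projectors can be completed to reach a given probability. It therefore yields the optimal value and, one qubit at a time, an optimal projector. Conversely, either of these decides $\NSPS(S)$ by Lemma~\ref{lem:measure}.

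\end{document}
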